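\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sh}{\hat s}
\newcommand{\Dg}{\Delta_{\mathrm{glob}}}
\newcommand{\Dl}{\Delta_{\mathrm{loc}}}
\newcommand{\asg}{\texttt{ASG}}

\title{Selective Generation with Instance-Optimal Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A selective generator withholds some answers of a language model in order to limit the false discovery rate with respect to textual entailment (FDR-E). Lee, Kim, Kim, and Park learn such a generator from partially labeled data and bound its FDR-E with high probability. Their bound can exceed the requested level, and their theorem says nothing about how many questions are answered. We determine the best possible answer rate to first order, with its exact constant, for every class of selection functions of finite VC dimension. We first prove a ceiling that applies, at each individual distribution, to every algorithm that controls the FDR-E. We then give a semi-supervised algorithm that returns a randomized selection function and meets the requested level, with the requested confidence, at every sample size. Asymptotically, it attains the ceiling when the optimal selection function is unique, and it comes within any prescribed $\eta>0$ of the ceiling otherwise. No calibration, monotonicity, or smoothness is assumed, and the limit contains no penalty for the complexity of the class. Finally, we show that no algorithm achieves $\eta=0$ everywhere, even with one threshold and a monotone risk.
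\end{abstract}

\section{Introduction}

Abstention is a cheap way to make a generative language model more reliable. Lee et al.\ \cite{lee} call a generated answer correct if it entails the reference answer, and they learn when to abstain from a sample in which only some entailment labels are visible. Their main theorem states that the algorithm $\texttt{SGen}^{\texttt{Semi}}$ returns a selective generator and a number $\hat U$ such that the FDR-E is at most $\hat U$ with probability $1-\delta$.

Three questions remain. First, $\hat U$ can exceed the target $\ep$ even when the target is easy to meet (Section~\ref{sec:ex}). Second, the fraction of answered questions, called the \emph{selection efficiency}, has no guarantee; the authors point to the looseness of their bound as a limitation. Third, the algorithm tunes at most two thresholds, and neuro-selection functions with learned weights and features are left open.

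We address all three. Let $q_*$ be the largest efficiency that is compatible with FDR-E at most $\ep$ when the distribution is known. Suppose that the target can be met strictly but is not met strictly by answering everything. We show that, with $n$ examples, any algorithm with a $1-\delta$ guarantee falls short of $q_*$ by an amount that is asymptotically at least
\begin{equation}\label{eq:law}
\frac{\sigma_*}{\kappa\sqrt n}\,(z_\delta+Z)_+,\qquad Z\sim N(0,1),
\end{equation}
in the stochastic order (Theorem~\ref{thm:ceiling}). Here $z_\delta$ is the upper normal quantile, $\kappa$ is the slope of the trade-off between efficiency and error, and $\sigma_*^2$ is the \emph{smallest} semi-supervised variance among the optimal selection functions. The bound holds even for an algorithm designed for the distribution at hand.

Our main result (Theorem~\ref{thm:main}) is an algorithm, \asg, that has a finite-sample guarantee at level $\ep$ and matches \eqref{eq:law}. The match is exact if the optimum is unique, and it is within $\eta$ in probability otherwise. Thus, to first order, searching a rich class and learning how to use the unlabeled data are both free. Theorem~\ref{thm:imp} shows that the allowance $\eta$ cannot be removed.

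\subsection{Related Work}

\para{Certified selective prediction.}
The method of \cite{lee} extends the binary search of Geifman and El-Yaniv \cite{geifman}. Learn-then-test \cite{ltt} certifies a finite list of rules, either with a multiplicity correction or in a fixed order, and Pareto testing \cite{pareto} learns the order on held-out data. Recent work controls selective risks in expectation \cite{bai}, or certifies a risk together with an acceptance floor \cite{yu}.

\para{Efficiency guarantees.}
Scott et al.\ \cite{scott} analyze learning with false discovery criteria by uniform convergence. Rigollet and Tong \cite{rigollet} combine convex mixtures with strict feasibility in Neyman--Pearson classification, and part (b) of our main theorem follows their approach. The closest optimality results are those of Liu et al.\ \cite{liu}. They obtain rates, up to constant factors, for a prespecified lattice of nested thresholds under covariate shift, in terms of a frontier margin that plays the role of our $\kappa$. Cie\'slak and Czy\.zewski \cite{price} find, up to logarithms, the worst-case cost of \emph{refuting} that a class of interval rules has a feasible member. To our knowledge, the optimal law \eqref{eq:law} and its attainability over general classes are new, even with fully labeled data.

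\para{Efficient inference.}
We estimate risks by augmented inverse probability weighting \cite{robins}, as in prediction-powered inference \cite{ppi}. Einbinder et al.\ \cite{einbinder} apply this to risk control along a prespecified grid; their version based on the normal quantile is valid only asymptotically. For a single mean, finite-sample validity and Gaussian efficiency are known to be compatible \cite{romano,martinez}. Restricting a simultaneous correction to a small set is the idea behind local Rademacher complexities \cite{bbm} and locally simultaneous inference \cite{zrnic}. Non-unique optima have been studied in inference on optimal policy values \cite{luedtke}, where variance is known to affect which policy gives the best lower bound \cite{ponomarev}. Our impossibility proof is related in spirit to that of Hirano and Porter \cite{hirano}.

\section{Background}

\subsection{Selection Functions}

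We write an example as $(W,L)$. The loss $L\in\{0,1\}$ is $1$ if the generated answer does not entail the reference answer. The variable $W$, in a standard Borel space, is everything the learner sees without annotation. It may be the whole question--answer pair, or only the confidence and entailment scores. The part of $W$ available at test time is denoted by $X$.

Let $\Hs$ be a class of $\{0,1\}$-valued functions of $X$ that contains the constants $0$ and $1$ and has VC dimension at most $d$. We take $\Hs$ to be countable, for instance by using rational parameters, so that suprema are measurable. This covers the neuro-selection functions of \cite{lee}, which are intersections of halfspaces in a feature space. All weights may be learned, including those of a ReLU feature network of fixed architecture.

Let $\Ss$ be the convex hull of $\Hs$. A selection function $s\in\Ss$ releases the answer with probability $s(X)$ and abstains otherwise.

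\subsection{Empirical Process Bounds}

For a class $\Gs$ of functions into $[-1,1]$ and independent uniform signs $\varsigma_i$, let
\[
\widehat\Rad_m(\Gs)=\E_\varsigma\sup_{f\in\Gs}\Big|\frac1m\sum_{i=1}^m\varsigma_if(X_i)\Big|,
\qquad \Rad_m(\Gs)=\E\,\widehat\Rad_m(\Gs).
\]
Write $\|f\|^2=\E f(X)^2$. We use three standard facts, in which $C$ is absolute and $C_d$ depends only on $d$.
\begin{itemize}
\item[(F1)] $\Rad_m(\Gs)$ is nonincreasing in $m$. If $g$ is a fixed function of an example and $|g|\le1$, the largest deviation over $f\in\Gs$ of the sample mean of $fg$ from its expectation has mean at most $2\Rad_m(\Gs)$. Moreover, $\Rad_m(\Gs)\le2(\widehat\Rad_m(\Gs)+\ell/m)$ with probability at least $1-e^{-\ell}$ \cite[Lemma A.4]{bbm}.
\item[(F2)] For $\Gs=\Ss$ and for $\Gs=\{ss':s,s'\in\Ss\}$, every sample satisfies $\widehat\Rad_m(\Gs)\le C\sqrt{d/m}$. The class $\Ss$ is totally bounded in $\|\cdot\|$ \cite{vw}.
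\item[(F3)] If $\Gs\subset\Ss-\Ss$ and $\sup_{f\in\Gs}\|f\|\le\rho<1$, then
$\Rad_m(\Gs)\le C_d\big(\rho^{1/(d+1)}m^{-1/2}+\rho^{-2}m^{-1}\big)$.
This is the local maximal inequality \cite[Theorem 2.1]{vw11}, applied with the bound $C_du^{-2d/(d+1)}$ on the uniform $L^2$ entropy of $\Ss$ at scale $u$ \cite[Section 2.6]{vw}.
\end{itemize}
We also use the Berry--Esseen theorem for independent summands, which holds with constant $1$ \cite{shevtsova}. The standard normal distribution function is $\Phi$, and $z_\delta=\Phi^{-1}(1-\delta)$.

\section{Problem: Efficient Selective Generation}

We keep the sampling model of \cite{lee}. There are $n$ i.i.d.\ examples from a distribution $\Ds$. The label $L_i$ is visible only if an independent flag $V_i\sim\mathrm{Bernoulli}(p)$ equals $1$, where $p\in(0,1]$ is unknown. Fix $\ep\in(0,1)$ and $\delta\in(0,1/2)$, and define the \emph{efficiency} and the \emph{margin} of $s$ by
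\[
Q(s)=\E\,s(X),\qquad M(s)=\E[s(X)(\ep-L)].
\]
The FDR-E of $s$ is $\E[s(X)L]/Q(s)$, with $0/0=0$. It is at most $\ep$ exactly when $M(s)\ge0$.

A possibly randomized algorithm with output $\sh\in\Ss$ is \emph{PAC} if
\[
\Prob\{M(\sh)\ge0\}\ge1-\delta\qquad\text{for every $n$ and every $\Ds$.}
\]
This includes algorithms with deterministic outputs in $\Hs$. We seek one PAC algorithm that makes $Q(\sh)$ stochastically as large as possible at every $\Ds$.

\section{Semi-Supervised Learning with Optimal Selection Efficiency}

\subsection{Efficiency Frontier}

Let $\bar\Ss$ be the closure of $\Ss$ in $\|\cdot\|$, which is compact and convex. Define
\[
\gamma=\max_{s\in\bar\Ss}M(s),\qquad
q_*=\max\{Q(s):s\in\bar\Ss,\ M(s)\ge0\},
\]
and let $F$ be the set of maximizers in the second problem. Since $M\le Q$, we have $\gamma\le q_*$.

Two cases are degenerate. If $\gamma=0$, nothing can be certified, and if $M(1)>0$, abstention is unnecessary. We call $\Ds$ \emph{active} in the remaining case, where $\gamma>0$ and $M(1)\le0$.

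Let $r(W)=\E[L\mid W]$ and $\psi=\ep-r(W)-\frac Vp(L-r(W))$. Introduce the inner product
\begin{equation}\label{eq:ip}
\langle s,s'\rangle=\E[ss'\psi^2]=\E\Big[ss'\Big((\ep-r)^2+\frac{r(1-r)}p\Big)\Big],
\qquad\sigma(s)^2=\langle s,s\rangle.
\end{equation}
The two constants in \eqref{eq:law} are
\[
\sigma_*=\min_{s\in F}\sigma(s),\qquad
\kappa=\sup\Big\{\frac{M(s)}{q_*-Q(s)}:s\in\bar\Ss,\ Q(s)<q_*\Big\}.
\]
The following lemma, proved in Appendix~\ref{app:geom}, shows that they are well behaved without any regularity assumption.

\begin{lemma}\label{lem:geom}
Let $\Ds$ be active. Then $M=0$ on $F$, $0<\kappa\le1$, and
\begin{equation}\label{eq:line}
M(s)\le\kappa\,(q_*-Q(s))\qquad\text{for all }s\in\bar\Ss.
\end{equation}
The minimum $\sigma_*$ is attained at a unique $s_*\in F$, and $\langle s,s_*\rangle\ge\sigma_*^2$ for all $s\in F$. Finally, $\min(\ep,1-\ep)\,q_*\le\sigma_*\le p^{-1/2}$.
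\end{lemma}

\subsection{Efficiency Ceiling for PAC Algorithms}

For an active $\Ds$ and $t\ge0$, put
\[
\Psi(t)=\Phi(\kappa t/\sigma_*-z_\delta).
\]
A single small perturbation of $\Ds$ in the direction of $s_*$ makes all nearly optimal selection functions invalid at once. An algorithm that returns one of them must therefore rule out this perturbation. See Appendix~\ref{app:ceiling} for the proof.

\begin{theorem}\label{thm:ceiling}
Consider any PAC algorithm, which may know $p$. If $\gamma=0$, then $\Prob\{Q(\sh)>0\}\le\delta$. If $\Ds$ is active, then for every $t\ge0$,
\[
\limsup_{n\to\infty}\Prob\{Q(\sh)\ge q_*-t/\sqrt n\}\le\Psi(t).
\]
\end{theorem}

\subsection{Anchored FDR-E Bound}

To reach the ceiling, we spend almost all of $\delta$ on one selection function, the \emph{anchor}, which estimates $s_*$. A small remainder covers a ball around the anchor, and a vanishing remainder covers all of $\Ss$.

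Let $\zeta\in(0,\delta/4]$ be a tuning parameter. Split the sample into a regression part and a pilot part, each of size $\lfloor\sqrt n\rfloor$, and a main part of size $N$. Let $k$ be the number of labeled main examples, and set
\[
\hat p=k/N,\qquad\omega=n^{-1/10},\qquad\alpha=\frac{\delta}{10\log n},\qquad\ell=\log(1/\alpha).
\]

\subsubsection{Soft Pseudo-labels}

On the labeled examples of the regression part, fit an estimate $\hat r(W)\in[0,1]$ by a universally consistent method, so that $\E(\hat r(W)-r(W))^2\to0$ for every $\Ds$. One choice is a histogram after a Borel embedding of $W$ into $[0,1]$ \cite[Chapter 4]{gyorfi}. Validity will not depend on the quality of $\hat r$. Define
\[
\hat w=(\ep-L)^2+(1/\hat p-1)(L-\hat r(W))^2\in[0,1/\hat p].
\]

\subsubsection{Anchor Selection}

Let $Q_0(s)$, $M_0(s)$, $\sigma_0(s)^2$, and $\|f\|_0^2$ be the averages of $s$, $s(\ep-L)$, $s^2\hat w$, and $f^2$ over the labeled pilot examples. Set
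\[
q_0=\max\{Q_0(s):s\in\Ss,\ M_0(s)\ge\omega\},\qquad
F_0=\{s\in\Ss:Q_0(s)\ge q_0-3\omega,\ M_0(s)\ge-\omega\}.
\]
The anchor $\tilde s$ is a minimizer of $\sigma_0$ over $F_0$. With $D_0$ the diameter of $F_0$ in $\|\cdot\|_0$, define
\[
\rho=\min\{(\zeta q_0\hat p)^{2d+2},\ D_0+\omega\},\qquad
\xi=\rho^{1/(2d+2)},\qquad
B=\{s\in\Ss:\|s-\tilde s\|_0\le\rho\}.
\]
Then $0<\xi\le\zeta$. If the pilot has no labels or the problem defining $q_0$ is infeasible, we put $B=\emptyset$ and omit everything that involves the anchor.

\subsubsection{Confidence Band}

Let $\hat Q(s)$ be the average of $s$ over the main part. With sums over the main part, let
\[
\hat M(s)=\frac1N\sum_is(X_i)(\ep-\hat r(W_i))-\frac1k\sum_{i:V_i=1}s(X_i)(L_i-\hat r(W_i)).
\]
From the labeled main examples, compute
\[
\bar R(\Gs)=8\Big(\widehat\Rad_k(\Gs)+\frac\ell k\Big),\qquad
\bar\sigma^2=\frac1k\sum_{i:V_i=1}\tilde s(X_i)^2\hat w_i+\frac1{\hat p}\sqrt{\frac\ell{2k}}.
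\]
The global and local widths are
\[
\Dg=\bar R(\Ss)+2\sqrt{\frac\ell k},\qquad
\Dl=\frac{z_{\delta-5\alpha-\xi}\,\bar\sigma}{\sqrt N}+\frac{2\alpha^{-3/2}}k+\frac{\bar R(B-\tilde s)}\xi.
\]
They give the following finite-sample bound, proved in Appendix~\ref{app:band}.

\begin{lemma}\label{lem:band}
Let $n\ge16$, and condition on flags with $k\ge1$. With probability at least $1-\delta$, we have $M(s)\ge\hat M(s)-\Dg$ for all $s\in\Ss$ and $M(s)\ge\hat M(s)-\Dl$ for all $s\in B$.
\end{lemma}

\subsection{Anchored Selective Generator Learning Algorithm}

Call $s\in\Ss$ \emph{certified} if $\hat M(s)\ge\Dg$, or if $s\in B$ and $\hat M(s)\ge\Dl$. Our algorithm is
\[
\asg:\qquad\sh\in\arg\max\{\hat Q(s):s\text{ is certified}\}.
\]
It returns $1$ whenever $1$ is certified. It returns $0$ if nothing is certified, if $k=0$, or if $n<16$. Each optimization depends only on the values of $s$ at the sample points. These values form a polytope, so the optima are attained. We can now state the main result, whose proof is in Appendix~\ref{app:main}.

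\begin{theorem}\label{thm:main}
For every class $\Hs$ of VC dimension at most $d$, \asg\ has the following properties.
\begin{itemize}
\item[(a)] For every $n$, $p$, and $\Ds$, its FDR-E is at most $\ep$ with probability at least $1-\delta$.
\item[(b)] If $\gamma>0$, $n\ge16$, and $\beta\in(0,1)$, then with probability at least $1-\beta$,
\[
Q(\sh)\ge q_*\Big(1-\frac C\gamma\sqrt{\frac{d+\log\log n+\log(1/(\delta\beta))}{pn}}\Big)
\]
for an absolute constant $C$. If $M(1)>0$, then $\Prob\{\sh=1\}\to1$.
\item[(c)] If $\Ds$ is active and $F$ has one element, then the ceiling is attained:
\[
\lim_{n\to\infty}\Prob\{Q(\sh)\ge q_*-t/\sqrt n\}=\Psi(t)\qquad\text{for all }t\ge0.
\]
\item[(d)] For every $\eta>0$ there is a choice of $\zeta$, depending only on $(\eta,d,\ep,\delta)$, such that for every $p$ and every active $\Ds$,
\[
\liminf_{n\to\infty}\Prob\{Q(\sh)\ge q_*-t/\sqrt n\}\ge\Psi(t)-\eta\qquad\text{for all }t\ge0.
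\]
\end{itemize}
\end{theorem}

Part (a) replaces the data-dependent level $\hat U$ of \cite{lee} by the requested level $\ep$. Parts (b)--(d) show that this is achieved without excessive abstention. In particular, at no active distribution and no value of $t$ can another PAC algorithm outperform \asg\ in the limit by more than $\eta$.

\subsection{Impossibility of Exact Adaptation}

One might hope to obtain (c) at every active distribution by letting $\zeta$ decrease with $n$. Neither this nor any other method works. The proof is in Appendix~\ref{app:imp}.

\begin{theorem}\label{thm:imp}
Let $p=1$, let $W=X$ be uniform on $[0,1]$, and let $\Hs$ consist of the thresholds $\one\{x\le\tau\}$. For every PAC algorithm there are an active $\Ds$ with continuous nondecreasing $r$, and a $t\ge0$, such that
\[
\liminf_{n\to\infty}\Prob\{Q(\sh)\ge q_*-t/\sqrt n\}<\Psi(t).
\]
\end{theorem}

\section{Examples}\label{sec:ex}

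\para{Why not binary search.}
Let $\ep\le2/3$ and take one continuous confidence score. Suppose that answers are wrong with probability $3\ep/2$ above its median and are never wrong below it. The search in \cite{lee} begins at the sample median, where a correct bound exceeds $\ep$ for large samples. It then tries only higher thresholds and ends with FDR-E above $\ep$. Yet answering everything has FDR-E $3\ep/4$, and \asg\ does so with probability tending to one.

The search has a cost for monotone risks too. It divides $\delta$ among at least $\log_2n$ probes, and the corresponding normal quantile grows like $\sqrt{2\log\log n}$. In \eqref{eq:law} the quantile is the constant $z_\delta$.

\para{Why unlabeled data.}
By \eqref{eq:ip}, the squared scale in \eqref{eq:law} is
\[
\frac1{\kappa^2}\Big(\frac{\E[s_*^2(\ep-r)^2]}n+\frac{\E[s_*^2\,r(1-r)]}{pn}\Big).
\]
The first term decreases with the total sample size. The second is the label variation that $W$ cannot explain, and it is governed by the number of annotations. For a perfectly calibrated score with a positive density on $[0,1]$, as in the calibration setting of \cite{lee}, the optimal threshold $\tau_*$ is unique and $\kappa=1-\tau_*-\ep$. Part (c) then applies whenever $\Ds$ is active.

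\para{Why randomize.}
In the setting of Theorem~\ref{thm:imp}, let $r=0$ on $[0,a]$ and $r=r_1>\ep$ elsewhere, with $a$ small. Put $b=a\ep/(r_1-\ep)$ and $w_1=(\ep-r_1)^2+r_1(1-r_1)$. The threshold at $a+b$ is optimal and has $\sigma^2=a\ep^2+bw_1$. It is also optimal to accept $[0,a]$ and to accept every other input with probability $b/(1-a)$. This gives $\sigma^2=a\ep^2+b^2w_1/(1-a)$.

As $a\to0$, the ratio of these variances tends to $1+w_1/(\ep(r_1-\ep))$, which is unbounded as $r_1\downarrow\ep$. By the remark that ends Appendix~\ref{app:ceiling}, every PAC algorithm that returns a deterministic threshold obeys the ceiling with the larger variance. The scale of its efficiency loss can therefore exceed that of \asg\ by an arbitrarily large factor.

\section{Conclusion}

We have identified the first-order cost of a PAC guarantee in semi-supervised selective generation. It depends on the class of selection functions only through the frontier slope and the smallest variance of an optimal rule. An anchored confidence band attains this cost, up to an allowance at non-unique optima that no algorithm can eliminate everywhere.

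\para{Limitations.}
Validity and part (b) hold in finite samples. The sharp limits are pointwise in $\Ds$ and may be approached slowly. We have not optimized the lower-order terms or run experiments, and the optimizations can be computationally hard for neural classes. As in \cite{lee}, the examples are i.i.d.\ and labels are missing completely at random.

\appendix

\section{Proof of Lemma~\ref{lem:geom}}\label{app:geom}

Every $s\in\bar\Ss$ with $Q(s)=q_*$ has $M(s)\le0$. If $q_*=1$, this is the assumption $M(1)\le0$. If $q_*<1$ and $M(s)>0$, mixing in a small amount of the constant $1$ would increase $Q$ and keep $M\ge0$. Hence $M=0$ on $F$. A maximizer of $M$ therefore has $Q<q_*$, which gives $\kappa>0$.

If $Q(s)<q_*$, mix $s$ with $1$ to obtain $s'\ge s$ with $Q(s')=q_*$. Then $0\ge M(s')\ge M(s)-(q_*-Q(s))$, so $\kappa\le1$.

Inequality \eqref{eq:line} is now clear when $Q(s)\le q_*$. If $Q(s)>q_*$, take any $u\in\bar\Ss$ with $Q(u)<q_*$. The mixture of $s$ and $u$ with efficiency $q_*$ has nonpositive margin, so
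\[
(q_*-Q(u))M(s)+(Q(s)-q_*)M(u)\le0.
\]
Dividing by $q_*-Q(u)$ and optimizing over $u$ gives \eqref{eq:line}.

The weight in \eqref{eq:ip} lies between $\E[(\ep-L)^2\mid W]$ and $1/p$ times this quantity. Thus
\[
\min(\ep,1-\ep)\|s\|\le\sigma(s)\le p^{-1/2}\|s\|,
\]
and $\sigma$ is an equivalent Hilbert norm. The claims about $s_*$ follow from the projection theorem for the closed convex set $F$. The bounds on $\sigma_*$ follow from $q_*\le\|s_*\|\le1$. \qed

\section{Proof of Theorem~\ref{thm:ceiling}}\label{app:ceiling}

Suppose first that $\gamma=0$. Replace each label by $1$ independently with probability $u>0$. The margin becomes $(1-u)M(s)-u(1-\ep)Q(s)$, which is negative whenever $Q(s)>0$. Hence $\Prob\{Q(\sh)>0\}\le\delta$ under the new distribution. Letting $u\to0$ with $n$ fixed proves the claim.

Now let $\Ds$ be active. Put
\[
\mu=\frac{\kappa t}{\sigma_*},\qquad
E_n=\{Q(\sh)\ge q_*-t/\sqrt n\},\qquad
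Z_n=\frac1{\sigma_*\sqrt n}\sum_{i=1}^ns_*(X_i)\psi_i,
\]
where $Q$ always refers to $\Ds$. Since $\E[s_*\psi]=M(s_*)=0$, the variables $Z_n$ are uniformly sub-Gaussian and converge in law to $N(0,1)$.

\para{The perturbation.}
Fix $\mu'>\mu$ and let $b=\mu'/(\sigma_*\sqrt n)$. Define $\Ds_n$ by the density
\[
\big(1-b\,s_*(X)(\ep-r(W))\big)\big(1+b\,s_*(X)(L-r(W))/p\big)
\]
with respect to $\Ds$. The first factor has mean one, the second has conditional mean one given $W$, and both are positive for large $n$. Since $\E[(\ep-L)(L-r)\mid W]=-r(1-r)$, the margin under $\Ds_n$ is
\[
M_n(s)=M(s)-b\langle s,s_*\rangle+O(1/n),
\]
uniformly in $s$.

We claim that, for large $n$, every $s$ with $Q(s)\ge q_*-t/\sqrt n$ has $M_n(s)<0$. Otherwise there are such functions $s_n$, along a subsequence, with $M_n(s_n)\ge0$. By compactness, a further subsequence converges to some $s$. This limit has $Q(s)\ge q_*$ and $M(s)\ge0$, so $s\in F$. Lemma~\ref{lem:geom} gives the contradiction
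\[
0\le\limsup\sqrt n\,M_n(s_n)\le\kappa t-\frac{\mu'}{\sigma_*}\langle s,s_*\rangle\le(\mu-\mu')\sigma_*<0.
\]
By the PAC property, $E_n$ has probability at most $\delta$ under $\Ds_n$ for large $n$.

\para{The likelihood ratio.}
For one observation, the second density factor is present only when $V=1$. The likelihood ratio is therefore $1-bs_*\psi+O(1/n)$, and the remainder has mean zero. The product over the sample equals $\exp(-\mu'Z_n-\mu'^2/2+o_P(1))$ and has bounded second moment. Using uniform integrability and then letting $\mu'\downarrow\mu$, we obtain
\[
\limsup_n\E[\one_{E_n}\Lambda_n]\le\delta,\qquad\text{where }\Lambda_n=\exp(-\mu Z_n-\mu^2/2).
\]

\para{The Neyman--Pearson step.}
Let $A_n=\{Z_n\ge z_\delta-\mu\}$, and let $c>0$ be the value of $\Lambda_n$ at $Z_n=z_\delta-\mu$. Then $\E[\one_{A_n}\Lambda_n]\to\delta$ and $\Prob(A_n)\to\Psi(t)$. Also $\Lambda_n\le c$ on $A_n$ and $\Lambda_n\ge c$ off $A_n$. Consequently,
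\begin{equation}\label{eq:np}
0\le\E\big[\one_{E_n\triangle A_n}|\Lambda_n-c|\big]
=\E\big[(\one_{E_n}-\one_{A_n})(\Lambda_n-c)\big]
\le c\,(\Psi(t)-\Prob(E_n))+o(1).
\end{equation}
This proves the theorem. \qed

\para{Remark.}
Suppose that the outputs lie in a subclass whose closure meets $F$ only at $s_1$. The same proof, with $s_1$ in place of $s_*$, gives the ceiling with $\sigma(s_1)$ in place of $\sigma_*$. Indeed, the limit $s$ in the perturbation step must then equal $s_1$.

\section{Proof of Lemma~\ref{lem:band}}\label{app:band}

Condition on all flags and on the regression and pilot parts. Then $\hat r$, $\hat p$, $\tilde s$, $B$, and $\xi$ are fixed, the main examples are i.i.d., and $\hat M$ is unbiased for $M$. Applying (F1) to each of its two sums gives
\begin{equation}\label{eq:sym}
\E\sup_{f\in\Gs}|\hat M(f)-M(f)|\le2\Rad_N(\Gs)+2\Rad_k(\Gs)\le4\Rad_k(\Gs).
\end{equation}
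By (F1) again, $4\Rad_k(\Gs)\le\bar R(\Gs)$ for both $\Gs=\Ss$ and $\Gs=B-\tilde s$, except with probability $2\alpha$.

We can write $N\hat M(s)=\sum_is(X_i)\hat\psi_i$, where
\[
\hat\psi_i=\begin{cases}
\ep-L_i-(1/\hat p-1)(L_i-\hat r(W_i))&\text{if }V_i=1,\\
\ep-\hat r(W_i)&\text{if }V_i=0.
\end{cases}
\]
These two expressions are bounded in absolute value by $1/\hat p$ and $1$, respectively.

\para{Global bound.}
Changing one example changes $\sup_\Ss|\hat M-M|$ by at most $2/k$ if it is labeled and by at most $2/N$ otherwise. The squares of these bounds sum to at most $8/k$. By McDiarmid's inequality and \eqref{eq:sym}, the supremum is at most $4\Rad_k(\Ss)+2\sqrt{\ell/k}$, except with probability $\alpha$.

\para{Bound at the anchor.}
The variable $T=N(\hat M-M)(\tilde s)$ is a sum of independent centered terms bounded by $K=2/\hat p$. Expanding the squares shows that $\sum_i\E[\tilde s(X_i)^2\hat\psi_i^2]=N\E[\tilde s^2\hat w]$. Hence its variance $v^2$ is at most $N\E[\tilde s^2\hat w]$. By Hoeffding's inequality, $v^2\le N\bar\sigma^2$ except with probability $\alpha$.

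Let $\delta'=\delta-5\alpha-\xi$, which lies in $[\delta/4,1/2)$. We claim that
\[
\Prob\{T>z_{\delta'}v+K\alpha^{-3/2}\}\le\delta'+\alpha.
\]
If $v\ge K/\alpha$, the Berry--Esseen error is at most $K/v\le\alpha$. If $v<K/\alpha$, Chebyshev's inequality bounds the probability by $v^2\alpha^3/K^2\le\alpha$. This proves the claim. Outside the two exceptional events, $(\hat M-M)(\tilde s)$ is at most the sum of the first two terms of $\Dl$.

\para{Bound around the anchor.}
By \eqref{eq:sym} and Markov's inequality,
\[
\sup_{s\in B}|(\hat M-M)(s-\tilde s)|\le4\Rad_k(B-\tilde s)/\xi
\]
except with probability $\xi$. The exceptional probabilities sum to $5\alpha+\delta'+\xi=\delta$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\para{Part (a).}
On the event of Lemma~\ref{lem:band}, every certified function has nonnegative margin. The default output $0$ has margin zero.

\para{Part (b).}
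Let $e_n$ be a sufficiently large absolute multiple of the square root in (b). We show that $Q(\sh)\ge q_*(1-5e_n/\gamma)$, and so we may assume $e_n<\gamma/5$. Since $N\ge n/2$, Chernoff's bound gives $k\ge pn/4$ except with probability $\beta/2$. Given such flags, (F1), (F2), \eqref{eq:sym}, and McDiarmid's inequality show that
\[
\Dg\le e_n,\qquad\sup_\Ss|\hat M-M|\le e_n,\qquad\sup_\Ss|\hat Q-Q|\le e_n,
\]
except with probability $\beta/2$.

Mix an element of $F$ with a maximizer of $M$, giving weight $3e_n/\gamma$ to the latter. The mixture has margin at least $3e_n$ and efficiency at least $q_*(1-3e_n/\gamma)$. All sufficiently close elements of $\Ss$ are certified. Hence $Q(\sh)\ge q_*(1-3e_n/\gamma)-2e_n$, and $\gamma\le q_*$ gives the bound.

If $M(1)>0$, then $\hat M(1)\to M(1)$ and $\Dg\to0$ in probability. Thus $1$ is certified with probability tending to one.

\medskip
For (c) and (d), fix $p$ and an active $\Ds$. Limits of random quantities are in probability, and ``w.h.p.'' means with probability tending to one. Choose deterministic $s_n\in\Ss$ with $\|s_n-s_*\|\le1/n$, taking $s_n=1$ if $q_*=1$.

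\para{Step 1: The anchor is consistent.}
We have $\hat p\to p$ and $N/n\to1$, and the pilot contains $(p+o_P(1))\sqrt n$ labels. By (F1) and (F2), the quantities
\[
|Q_0(s)-Q(s)|,\qquad|M_0(s)-M(s)|,\qquad\big|\|s-s'\|_0^2-\|s-s'\|^2\big|
\]
are $O_P(n^{-1/4})=o_P(\omega^2)$, uniformly over $s,s'\in\Ss$. These facts and the consistency of $\hat r$ also show that $\sigma_0(s)^2$ and $\E[s^2\hat w\mid\hat r,\hat p]$ converge to $\sigma(s)^2$, uniformly in $s$.

W.h.p., $M_0(s)\ge\omega$ implies $M(s)\ge0$, so $q_0\le q_*+\omega$. Mixing $s_*$ with a maximizer of $M$, with weight $2\omega/\gamma$ on the latter, and approximating in $\Ss$ gives $q_0\ge q_*-O(\omega)$ w.h.p. Thus $q_0\to q_*$, and $s_n\in F_0$ w.h.p.

Uniformly over $F_0$, we have $Q\ge q_*-o_P(1)$ and $M\ge-o_P(1)$. By compactness, the largest distance from a point of $F_0$ to $F$ tends to zero. Moreover, $\sigma_0(\tilde s)\le\sigma_0(s_n)$ w.h.p., so $\sigma(\tilde s)\le\sigma_*+o_P(1)$. Since $s_*$ is the unique minimizer of $\sigma$ on $F$, compactness gives
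\[
\|\tilde s-s_*\|\to0,\qquad\text{and hence}\qquad\bar\sigma\to\sigma_*.
\]

If $F$ has one element, then also $D_0\to0$ and $\xi\to0$. Fix $\theta\in(0,\zeta]$ such that
\begin{equation}\label{eq:theta}
\xi\le2\theta q_*p\qquad\text{w.h.p.}
\end{equation}
We can always take $\theta=\zeta$. If $F$ has one element, $\theta$ can be arbitrarily small. Put $a=\sqrt\theta\,\sigma_*$.

\para{Step 2: The ball is cheap.}
W.h.p., $\xi\ge\rho\ge\omega$, and every $s\in B$ has $\|s-\tilde s\|\le2\rho$. Condition on the flags and the first two parts, and restrict to these events and \eqref{eq:theta}. By (F3) and $\rho^{1/(d+1)}=\xi^2$,
\[
\frac{\sqrt n}\xi\Big(\Rad_k(B-\tilde s)+\frac\ell k\Big)
\le C_d\,\xi\sqrt{\frac nk}+\frac{(C_d+\ell)\sqrt n}{\omega^3k}
\le C'\theta\sigma_*+o_P(1).
\]
The last step uses $\sigma_*\ge\min(\ep,1-\ep)q_*$. Here and below, $C'$ depends only on $d$ and $\ep$. By (F1) and Markov's inequality, the bounds
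\begin{equation}\label{eq:local}
\frac{\sqrt n\,\bar R(B-\tilde s)}\xi\le a,\qquad
\sqrt n\sup_{s,s'\in B}|(\hat Q-Q)(s-s')|\le a
\end{equation}
hold except with probability $C'\sqrt\theta+o(1)$. Since $\alpha\to0$ and $\alpha^{-3/2}=o(\sqrt n)$, on this event
\begin{equation}\label{eq:width}
\sqrt n\,\Dl\le\sigma_*z_{\delta-2\theta}+a+o_P(1).
\end{equation}

\para{Step 3: A comparator in the ball.}
Fix $t\ge0$. We construct deterministic $u_n\in\Ss$ with $\sup_x|u_n(x)-s_n(x)|=O(n^{-1/2})$ such that
\begin{equation}\label{eq:compM}
\sqrt n\,M(u_n)\ge\kappa t-4a-o(1),
\end{equation}
and such that
\begin{equation}\label{eq:compQ}
u_n=1\qquad\text{or}\qquad\sqrt n\,(q_*-Q(u_n))\le t-2a+o(1).
\end{equation}
There are three cases. Each uses $\kappa\le1$.
\begin{itemize}
\item Suppose $t\ge2a$. By the definition of $\kappa$, there is $u\in\Ss$ with $Q(u)<q_*$ and $(t-2a)M(u)/(q_*-Q(u))\ge\kappa t-4a$. Take $u_n=s_n+b(u-s_n)/\sqrt n$, where $b=(t-2a)/(q_*-Q(u))$.
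\item Suppose $t<2a$ and $q_*<1$. Take $u_n=s_n+b(1-s_n)/\sqrt n$, where $b=2a/(1-q_*)$. The efficiency rises by $(2a+o(1))/\sqrt n$, and the margin falls by at most this amount.
\item Suppose $t<2a$ and $q_*=1$. Take $u_n=1$, which has margin zero.
\end{itemize}
W.h.p., both $s_n$ and $\tilde s$ lie in $F_0$, so $\|u_n-\tilde s\|_0\le D_0+\omega$. Also $\|u_n-\tilde s\|_0\to0$, whereas $(\zeta q_0\hat p)^{2d+2}$ has a positive limit. Therefore $u_n\in B$ w.h.p.

\para{Step 4: The comparator is certified.}
Conditionally on the flags and $\hat r$, the variance of $\sqrt N\hat M(u_n)$ is
\[
\E[u_n^2\hat w]-\hat p\,m_1^2-(1-\hat p)m_0^2,
\]
where $m_0=\E[u_n(\ep-\hat r)]$ and $m_1=m_0-\E[u_n(L-\hat r)]/\hat p$. Both means tend to zero, because $\hat r$ is consistent and $M(s_*)=0$. The variance therefore tends to $\sigma_*^2>0$. The summands are bounded, so Berry--Esseen gives
\[
\sqrt n\,(\hat M-M)(u_n)\Rightarrow N(0,\sigma_*^2).
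\]
Combine this with \eqref{eq:width} and \eqref{eq:compM}. The event that \eqref{eq:local} holds, $u_n\in B$, and $u_n$ is certified has probability at least
\begin{equation}\label{eq:final}
\Phi\big(\kappa t/\sigma_*-z_{\delta-2\theta}-5\sqrt\theta\big)-C'\sqrt\theta-o(1).
\end{equation}

\para{Step 5: The output is nearly as efficient.}
Work on this event. If $u_n=1$, then $\sh=1$ and $Q(\sh)\ge q_*$. Otherwise, use $\hat Q(\sh)\ge\hat Q(u_n)$. Let
\[
Y_n=\sup_\Ss|\hat Q-Q|+\sup_\Ss|\hat M-M|=O_P(n^{-1/2}).
\]
By \eqref{eq:line} and $\kappa\le1$,
\[
\hat M(\sh)\le|q_*-Q(u_n)|+3Y_n=O_P(n^{-1/2}).
\]
Since $\sqrt n\,\Dg\ge2\sqrt\ell\to\infty$, the output is not certified by the global bound, apart from an event of probability $o(1)$. Hence $\sh\in B$. Now \eqref{eq:local} and \eqref{eq:compQ} give
\[
\sqrt n\,(q_*-Q(\sh))\le t-2a+a+o(1)\le t
\]
for large $n$.

Thus \eqref{eq:final} is a lower bound for $\Prob\{Q(\sh)\ge q_*-t/\sqrt n\}$. Because $\Phi$ is $1$-Lipschitz, the lower limit of this probability is at least
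\[
\Psi(t)-(z_{\delta-2\theta}-z_\delta)-(5+C')\sqrt\theta.
\]
Taking $\theta=\zeta$ small proves (d). If $F$ has one element, let $\theta\downarrow0$ and apply Theorem~\ref{thm:ceiling} to obtain (c). \qed

\section{Proof of Theorem~\ref{thm:imp}}\label{app:imp}

Let $\Rs$ be the set of continuous nondecreasing functions $r:[0,1]\to(0,1)$ with $r(0)<\ep<\int_0^1r$, under the supremum norm. It is relatively open in a closed subset of $C[0,1]$, so it is a Baire space. Each $r\in\Rs$ defines an active distribution, and $Q$ does not depend on $r$.

Write $m_r(\tau)=\int_0^\tau(\ep-r)$. Since $r$ is nondecreasing, $m_r(\tau)$ is the largest margin at efficiency $\tau$. Thus $q_*\in(0,1)$ is the positive root of $m_r$, and $r(q_*)>\ep$.

Suppose that the theorem fails for some PAC algorithm. By Theorem~\ref{thm:ceiling},
\begin{equation}\label{eq:exact}
\Prob_r\{Q(\sh)\ge q_*-t/\sqrt n\}\to\Psi(t)\qquad\text{for all }r\in\Rs\text{ and }t\ge0.
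\end{equation}

\para{Uniformity on an open set.}
Let $\Rs_j$ consist of those $r\in\Rs$ such that, for all $n\ge j$ and $\tau\in[0,1]$,
\[
\sqrt n\,m_r(\tau)\le z_\delta+1\qquad\text{or}\qquad\Prob_r\{Q(\sh)\ge\tau\}\ge3/4.
\]
For fixed $n$ and $\tau$, both quantities are continuous in $r$. Hence $\Rs_j$ is closed in $\Rs$.

If $\sqrt n\,m_r(\tau)>z_\delta+1$, then \eqref{eq:line} gives $\tau<q_*-t/\sqrt n$ with $t=(z_\delta+1)/\kappa$. Since $\sigma_*\le1$, we have $\Psi(t)\ge\Phi(1)>3/4$. By \eqref{eq:exact}, every $r$ belongs to some $\Rs_j$. Baire's theorem shows that some $\Rs_j$ has nonempty interior.

\para{A non-unique optimum in that set.}
The functions that are constant near their own $q_*$ are dense in $\Rs$. To see this, fix $r$ and a small $a>0$. Compose $r$ with the continuous piecewise linear map that is the identity outside $[q_*-2a,q_*+2a]$, equals $q_*$ on $[q_*-a,q_*+a]$, and is linear in between. As $a\to0$, this changes $r$ by $o(1)$ uniformly and by $o(a)$ in $L^1$. Since $m_r'(q_*)<0$, the positive root moves by $o(a)$ and remains inside the flat interval.

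Fix such an $r$ in the interior of $\Rs_j$. For small $a>0$, both
\[
s_1=\one_{[0,q_*]}\qquad\text{and}\qquad s_2=\tfrac12\big(\one_{[0,q_*-a]}+\one_{[0,q_*+a]}\big)
\]
lie in $F$, and $\sigma(s_2)<\sigma(s_1)$. Thus $s_*\ne s_1$. Since $0\le s_*\le1$ and $\int s_*=\int s_1$,
\[
c_0:=\int x\,(s_*-s_1)\,dx=\int(x-q_*)(s_*-s_1)\,dx>0.
\]

\para{An improvement that the algorithm misses.}
Let $\bar x=q_*^{-1}\int xs_*\,dx$, and define
\[
r_n(x)=r(x)+\frac{z_\delta+2}{c_0\sqrt n}\,(x-\bar x).
\]
For large $n$, we have $r_n\in\Rs_j$. Below, $q_*$, $s_*$, $\sigma_*$, and $\kappa$ still refer to $r$. Under $r_n$, the margin of $s_*$ remains zero, whereas $\sqrt n\,m_{r_n}(q_*)=z_\delta+2$. By the definition of $\Rs_j$, for large $n$,
\begin{equation}\label{eq:34}
\Prob_{r_n}\{Q(\sh)\ge q_*\}\ge3/4.
\end{equation}

Now use the notation of Appendix~\ref{app:ceiling} at $r$, with $t=z_\delta\sigma_*/\kappa$. Then $\mu=z_\delta>0$ and $A_n=\{Z_n\ge0\}$. The right side of \eqref{eq:np} tends to zero by \eqref{eq:exact}. The limit law of $\Lambda_n$ has no atom at $c$, so $\Prob_r(E_n\triangle A_n)\to0$.

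Because $r$ is bounded away from $0$ and $1$, the sample likelihood ratio of $r_n$ to $r$ has second moment $(1+O(1/n))^n=O(1)$. Cauchy--Schwarz gives $\Prob_{r_n}(E_n\triangle A_n)\to0$.

Finally, $p=1$ implies $\psi=\ep-L$. Hence the summands of $Z_n$ remain centered under $r_n$, and the central limit theorem gives $\Prob_{r_n}(A_n)\to1/2$. Therefore $\Prob_{r_n}(E_n)\to1/2$. This contradicts \eqref{eq:34}, since $\{Q(\sh)\ge q_*\}\subset E_n$. \qed

\end{document}
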